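# Aliasing and the optimal sampling constant for data-driven approximations of Koopman operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When extended dynamic mode decomposition (EDMD) is run on one trajectory of a continuous-time Markov process, its error bound exceeds the i.i.d. bound by a factor that depends on the sampling period. We determine the optimal factor up to absolute constants for every stationary Markov process. Over the periods in $[h,2h]$, both its smallest and its typical value are of order $\ell/h+n_*(h)$. Here $\ell$ is the norm of the inverse generator, and $n_*(h)$ is the least $n$ for which the Koopman operator at lag $nh$ has at most $n$ nontrivial singular values above $1/2$. In particular, no period is substantially better than a random one, and the factor is at least of the order of the cube root of the relaxation time, counted in samples. The term $n_*$ is caused by aliasing and disappears when the snapshot pairs start at Poisson times.

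## 1. Introduction

EDMD (Williams et al., 2015) builds a matrix approximation of the Koopman operator from pairs of snapshots. In applications, these pairs are usually cut from a single trajectory observed at times $0,s,2s,\dots$, and the user chooses the period $s$.

Korda & Mezić (2018) established consistency of the method. Finite-data bounds along a trajectory were obtained by Nüske et al. (2023) under exponential stability, and for related estimators by Kachaiev et al. (2026) under uniform geometric ergodicity. Philipp et al. (2024) derived exact variance formulas. They showed that passing from i.i.d. to ergodic sampling costs at most the factor $1+4R(s)$, where
$$R(s):=\|(I-K_0^s)^{-1}\|$$
and $K_0^s$ is the Koopman operator at lag $s$ on mean-zero functions. They relate large values of $R$ to metastability.

However, $R$ can be large without any metastability of the continuous-time process, and it can vary erratically with $s$. For a weakly perturbed oscillator, it peaks whenever $s$ resonates with a low harmonic. We therefore ask: *what determines the cost of ergodic sampling as a function of the period, and how much can be gained by choosing the period well?*

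The closest work concerns Markov chains. Chatterjee (2025) showed that $R$ governs the convergence of empirical averages of finite chains, and that lazy chains relax in $O(R^2)$ steps. Xu (2026) and Eberle & Lörler (2026) developed this singular-value gap for general state spaces and in continuous time. For random walks on cycles and tori, Chatterjee (2025, Theorems 2.2 and 2.4) also estimated $R$ for typical parameters, and found on tori that these are nearly optimal. His argument combines an explicit Fourier diagonalization with Diophantine approximation. We prove a result of this type for all Markov processes, where the generator need not be normal or have any nonconstant eigenfunction.

We make three contributions.

1. We determine the optimal factor in the EDMD bound at the best and at a typical period, with a sharp estimate for the proportion of bad periods.
2. We prove that the number of slow modes of any Markov process decays at least like $t^{-1/2}$ after time $\ell$. This yields sharp cube-root laws for the sampling cost.
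3. We show that randomizing the starting times removes the aliasing cost without changing the operator being learned.

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, independent of the process and of all parameters, and $a\asymp b$ if also $b\lesssim a$. The value $\infty$ is allowed, and a non-existent inverse has norm $\infty$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to complex $L^2(\mu)$. Further, $\|\cdot\|_1$ is the $L^1(\mu)$-norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|$ is the Lebesgue measure of $A\subset\mathbb R$.

## 2. EDMD: Learning from a sampled trajectory

Let $(Y_t)_{t\ge0}$ be a time-homogeneous Markov process with right-continuous paths in a Polish space $\mathcal X$. It is started in an invariant probability measure $\mu$ that is not a point mass. We assume nothing else about the process.

**The Koopman semigroup and EDMD.** The operators $K^tf(x)=\mathbb E[f(Y_t)\mid Y_0=x]$ form a strongly continuous contraction semigroup on $L^2(\mu)$, with generator $\mathcal L$. The subscript $0$ denotes restriction to the invariant subspace $L_0^2$ of mean-zero functions.

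A *dictionary* is a vector $\Psi=[\psi_1,\dots,\psi_N]^\top$ of real continuous functions that are linearly independent in $L^2(\mu)$ and satisfy $\varphi:=\sum_j\psi_j^2\in L^2(\mu)$. For $s>0$, put
$$C=\mathbb E[\Psi(Y_0)\Psi(Y_0)^\top],\qquad C_+=\mathbb E[\Psi(Y_0)\Psi(Y_s)^\top],\qquad K_{\mathbb V}=C^{-1}C_+ .$$
Given pairs $(x_k,y_k)$, $0\le k<m$, EDMD computes
$$\widehat C=\frac1m\sum_k\Psi(x_k)\Psi(x_k)^\top,\qquad \widehat C_+=\frac1m\sum_k\Psi(x_k)\Psi(y_k)^\top,\qquad \widehat K_m=\widehat C^\dagger\widehat C_+,$$
where $\dagger$ denotes the pseudoinverse. We consider two ways of collecting the pairs.

**(E) Equidistant sampling.** Here $(x_k,y_k)=(Y_{ks},Y_{(k+1)s})$.

**(P) Poisson starting times.** Here $(x_k,y_k)=(Y_{t_k},Y_{t_k+s})$, where $t_0=0$ and the increments $t_{k+1}-t_k$ are i.i.d. exponential with mean $s$, independent of $Y$.

**Overhead factors.** For i.i.d. copies of $(Y_0,Y_s)$, the variances of $\widehat C$ and $\widehat C_+$ are $E_0/m$ and $E_+/m$, where
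$$E_0=\|\varphi\|^2-\|C\|_F^2,\qquad E_+=\langle K^s\varphi,\varphi\rangle-\|C_+\|_F^2 .$$
For $C_+\ne0$, the resulting bound on the probability of an error above $\varepsilon$ is $\beta/(m\varepsilon^2)$ (Philipp et al., 2024, Theorem 4.8), with
$$\beta=\big(2\|C^{-1}\|_F\|C_+\|_F+\varepsilon\big)^2\Big[\big(\|C_+\|_F^{-2}+\|C^{-1}\|_F^2\big)\|\varphi\|^2-2\Big].$$

In case (E), let $V(s)$ and $\Lambda(s)$ be the least numbers in $[1,\infty]$ such that
$$\mathbb E\|C-\widehat C\|_F^2\le V(s)\frac{E_0}m,\qquad \mathbb E\|C_+-\widehat C_+\|_F^2\le V(s)\frac{E_+}m,\tag{1}$$
$$\mathbb P\big(\|K_{\mathbb V}-\widehat K_m\|_F>\varepsilon\big)\le\Lambda(s)\frac{\beta}{m\varepsilon^2}\tag{2}$$
for all $m$, all $\varepsilon>0$ and all dictionaries, with $C_+\neq0$ in (2). Define $V_P(s)$ and $\Lambda_P(s)$ in the same way in case (P). Philipp et al. (2024, Theorem 4.1 and (6)) proved
$$V(s)\le1+4R(s).\tag{3}$$

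## 3. Two obstacles to efficient ergodic sampling

The first obstacle is metastability of the continuous-time process. It is measured by
$$\ell:=\|\mathcal L_0^{-1}\|\in(0,\infty].$$

The second involves the *number of slow modes* $\mathcal N(t)$. This is the supremum of the dimensions of subspaces of $L_0^2$ on which $\|K^tf\|>\frac12\|f\|$ for $f\ne0$. For compact $K_0^t$, it counts the singular values above $1/2$. The function $\mathcal N$ is non-increasing, and the relaxation time is
$$\tau:=\inf\{t:\|K_0^t\|\le\tfrac12\}=\inf\{t:\mathcal N(t)=0\}.$$
We set
$$n_*(h):=\inf\{n\in\{1,2,\dots\}:\mathcal N(nh)\le n\},\qquad G(h):=\frac\ell h+n_*(h).$$

Informally, $n_*$ arises as follows. If more than $n$ oscillating modes survive for $n$ steps, then two of them advance by nearly the same angle per step, up to $2\pi/n$. Their beat is an observable that looks frozen for about $n$ samples, whatever the period is.

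Table 1 shows that there are no further obstacles at a typical period.

| Sampling | Any Markov process | Oscillator with noise $\nu$, $h=1$ |
|---|---|---|
| (E), best period in $[h,2h]$ | $\ell/h+n_*(h)$ | $\nu^{-1/3}$ |
| (E), typical period in $[h,2h]$ | $\ell/h+n_*(h)$ | $\nu^{-1/3}$ |
| (E), worst period in $[h,2h]$, if $h\ge2\pi\ell$ | $1+\tau/h$ | $\nu^{-1}$ |
| (P), any period in $[h,2h]$ | $1+\ell/h$ | $1$ |

*Table 1. Order of the variance overhead. Every entry is both an upper and a lower bound.*

## 4. Sharp constants for ergodic sampling

We proceed in three steps. We identify the overhead with $R(s)$, establish a decay law for $\mathcal N$, and then compare the slow frequencies of the process with the sampling lattice $\frac{2\pi}s\mathbb Z$. All proofs are in the appendix.

**Case (E): The overhead at a fixed period.** For empirical averages, the necessity of the factor $R$ is due to Chatterjee (2025, Theorem 1.2). The factor is also necessary for the Koopman matrix, despite possible cancellation in $\widehat C^\dagger\widehat C_+$.

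**Proposition 4.1.** *For every $s>0$,*
$$R(s)\lesssim\Lambda(s)\le V(s)\le1+4R(s).$$
*Since $R(s)\ge1/2$, it follows that $\Lambda(s)\asymp V(s)\asymp R(s)$.*

The lower bound on $\Lambda$ uses trajectories on which $\widehat C$ is singular, which Philipp et al. exclude by assumption. The lower bound on $V$ does not depend on this point, because it persists when a small positive constant is added to the observable in the proof.

**Case (E): Dependence on the period.** The key tool is the following law. It fails for general contraction semigroups, for example for a rotation of the Euclidean plane.

**Theorem 4.2** (Square-root decay). *If $\ell\le r\le t<\infty$, then*
$$\mathcal N(t)\lesssim\sqrt{r/t}\;\mathcal N(r).$$

Our main result is the next theorem. Note that $R$ is measurable, since $1/R$ is an infimum of continuous functions.

**Theorem 4.3.** *Let $h>0$.*

*(a) For every $s\in[h,2h]$ we have $R(s)\gtrsim G(h)$.*

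*(b) For every $\lambda\ge1$,*
$$\big|\{s\in[h,2h]:R(s)>\lambda G(h)\}\big|\lesssim\lambda^{-3/2}h .$$

*Consequently,*
$$\inf_{s\in[h,2h]}R(s)\;\asymp\;\frac1h\int_h^{2h}R(s)\,ds\;\asymp\;\frac\ell h+n_*(h).\tag{4}$$

For EDMD this has the following meaning. Given $\eta\in(0,1)$, all but a fraction $\eta$ of the periods in $[h,2h]$ satisfy
$$\mathbb P\big(\|K_{\mathbb V}-\widehat K_m\|_F>\varepsilon\big)\lesssim\eta^{-2/3}\,G(h)\,\frac\beta{m\varepsilon^2},$$
simultaneously for all dictionaries, $m$ and $\varepsilon$. At no period in $[h,2h]$ can $G(h)$ be replaced by a quantity of smaller order.

**Corollary 4.4** (Cube-root laws). *Let $s,h>0$ and $\kappa\ge1$.*

*(a) $(\tau/s)^{1/3}\lesssim R(s)\lesssim1+\tau/s$.*

*(b) $\kappa^{-1}G(h)\lesssim G(\kappa h)\lesssim1+\kappa^{-1/3}G(h)$.*

*(c) If $h\ge2\pi\ell$, then $\sup_{s\in[h,2h]}R(s)\asymp1+\tau/h$.*

**Remark 4.5.** By (a), the hypothesis $R(s)<\infty$ of Philipp et al. is equivalent in continuous time to exponential stability, $\tau<\infty$. This qualitative fact can also be deduced from the theorem of Niiro & Sawashima (1966), and we do not claim it as new. Part (a) quantifies the gain: the constant $R(s)$ can be as small as the cube root of $\tau/s$, and no smaller.

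**Case (P): Removing the aliasing term.** Avoiding aliasing by Poisson sampling goes back to Shapiro & Silverman (1960). Cho & Sowers (2026) discuss irregular sampling for the identification of Koopman frequencies. Scheme (P) keeps the lag, and hence $K_{\mathbb V}$, fixed. It uses $2m$ snapshots from a trajectory of expected length $ms$.

**Theorem 4.6.** *For every $s>0$,*
$$\Lambda_P(s)\le V_P(s)\le3+4\ell/s\qquad\text{and}\qquad V_P(s)\gtrsim1+\ell/s .$$

## 5. Examples

**Reversible processes.** Here $\|K_0^t\|=e^{-t/\ell}$, so $\tau=\ell\log2$ and $G(h)\asymp1+\ell/h$. Aliasing plays no role. The upper bound in Corollary 4.4(a) and the lower bound in (b) are attained.

**A noisy oscillator.** Let $dY_t=2\pi\,dt+\sqrt{2\nu}\,dW_t$ on $\mathbb R/2\pi\mathbb Z$, with $0<\nu\le1$. The operator $\mathcal L_0$ is normal with eigenvalues $2\pi ik-\nu k^2$, $k\ne0$. Thus
$$\ell\le\frac1{2\pi},\qquad\tau=\frac{\log2}\nu,\qquad\mathcal N(t)=\#\{k\ne0:\nu tk^2<\log2\},$$
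and $G(h)\asymp1+(\nu h)^{-1/3}$ for $h\ge1$. As $\nu\to0$, this shows that the exponent $1/2$ in Theorem 4.2 and both exponents $1/3$ in Corollary 4.4 are sharp.

For $s\in[1,1+\nu]$ we have
$$R(s)\ge|1-e^{(2\pi i-\nu)s}|^{-1}\gtrsim\nu^{-1}\asymp\nu^{-2/3}G(1).$$
Taking $\lambda\asymp\nu^{-2/3}$ shows that the exponent $3/2$ in Theorem 4.3 is sharp too. Theorem 4.6 gives $V_P(s)\le4$ for all $s\ge1$ and all $\nu$.

**Incompressible flows with noise.** Let $dY_t=b(Y_t)\,dt+\sqrt{2\nu}\,dW_t$ on the $d$-torus, with $b$ smooth and divergence-free. For smooth orthonormal $e_1,\dots,e_n\in L_0^2$, comparison with the first $n$ nonzero eigenvalues of the Laplacian gives
$$\sum_j\operatorname{Re}\langle\mathcal Le_j,e_j\rangle=-\nu\sum_j\|\nabla e_j\|^2\le-c_d\,\nu\, n^{1+2/d}.$$
By the trace formula for volumes (Temam, 1997, Chapter V), $K_0^t$ multiplies $n$-dimensional volumes by at most $\exp(-c_d\nu tn^{1+2/d})$. If $\mathcal N(t)\ge n$, this factor exceeds $2^{-n}$. Therefore $\mathcal N(t)\le c_d'(\nu t)^{-d/2}$, and
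$$n_*(h)\le1+c_d''(\nu h)^{-d/(d+2)}$$
independently of $b$. Constant drifts attain this order, since their singular values are $e^{-\nu t|k|^2}$.

## 6. Conclusion

At the best and at a typical period, the cost of equidistant ergodic sampling is the sum of a metastability term and an aliasing term. Tuning the period within $[h,2h]$ can avoid resonances but cannot reduce either term. Random starting times remove the second term. These results concern the worst case over dictionaries, and a particular dictionary may behave better. The absolute constants in our proofs are large, and we have not tried to optimize them.

## A. Proofs of the main results

For $\omega\in\mathbb R$ and $\delta>0$, define
$$\gamma(\omega):=\inf\{\|(\mathcal L-i\omega)f\|:f\in D(\mathcal L_0),\ \|f\|=1\},\qquad\Omega(\delta):=\{\omega:\gamma(\omega)<\delta\}.$$
The function $\gamma$ is $1$-Lipschitz, and it is even because $\mathcal L$ commutes with complex conjugation. Boundary points of a spectrum are approximate eigenvalues, so contractivity gives
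$$\gamma(0)=1/\ell,\qquad1/R(s)=\inf\{\|f-K^sf\|:f\in L_0^2,\ \|f\|=1\}.$$
We also use the elementary bounds
$$\|K^tf-e^{i\omega t}f\|\le t\|(\mathcal L-i\omega)f\|,\qquad\Big\|\int_0^TK_0^t\,dt\Big\|=\|(K_0^T-I)\mathcal L_0^{-1}\|\le2\ell.\tag{5}$$
The lemmas invoked below are proved in Appendix B, which uses only these facts.

### A.1. Proof of Proposition 4.1

*Upper bounds.* By (3), it suffices to show $\Lambda\le V$. Put $x=\varepsilon/(2\|C^{-1}\|_F\|C_+\|_F+\varepsilon)$. As in Lemma C.5 of Philipp et al., consider the event
$$\|\widehat C_+-C_+\|_F\le x\|C_+\|_F,\qquad\|\widehat C-C\|_F\le x/\|C^{-1}\|_F .$$
On this event, $\widehat C$ is invertible with $\|\widehat C^{-1}\|_F\le\|C^{-1}\|_F/(1-x)$. The identity
$$\widehat K_m-K_{\mathbb V}=\widehat C^{-1}\big[(\widehat C_+-C_+)-(\widehat C-C)C^{-1}C_+\big]$$
then bounds the error by $2x\|C^{-1}\|_F\|C_+\|_F/(1-x)=\varepsilon$.

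By Markov's inequality and (1), the complementary event has probability at most
$$\frac{V(s)}{mx^2}\big(E_+\|C_+\|_F^{-2}+E_0\|C^{-1}\|_F^2\big)\le V(s)\frac{\beta}{m\varepsilon^2}.$$
The last step uses $\langle K^s\varphi,\varphi\rangle\le\|\varphi\|^2$ and $\|C\|_F\|C^{-1}\|_F\ge1$.

*Lower bound.* Since $\Lambda\ge1$, it suffices to prove $\Lambda(s)\ge n/768$ for each positive integer $n$ with $10^4n<R(s)$. Take $B,p,m$ from Lemma B.7 for the chain $(Y_{ks})_k$.

For the single observable $\psi=\mathbf 1_B$, we have $C=\|\varphi\|^2=p$ and $\frac34p<C_+\le p$. With $\varepsilon=1/2$, this gives
$$K_{\mathbb V}>\tfrac34,\qquad\beta<18/p,\qquad\mathbb P\big(\psi(Y_{ks})=0\text{ for }0\le k\le m\big)>\tfrac38 .$$
By regularity of $\mu$ and Urysohn's lemma, there are continuous $\psi:\mathcal X\to[0,1]$ with $\mu(\psi\ne\mathbf 1_B)$ arbitrarily small. The three strict inequalities therefore hold for some continuous $\psi$.

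On the displayed event, $\widehat K_m=0$, so the error exceeds $1/2$. Now (2) and $m\ge n/(4p)$ yield
$$\frac38\le\frac{72\Lambda(s)}{pm}\le\frac{288\Lambda(s)}n.\qquad\square$$

### A.2. Proof of Theorem 4.2

Let $q=\lfloor(t/(16000r))^{1/2}\rfloor$. If $q=0$, the claim follows from monotonicity. So assume $q\ge1$, which implies $t\ge16000\ell$. For an integer $1\le D\le\mathcal N(t)$, take $a_0,\dots,a_J$ from Lemma B.6.

Consider the $qJ$ numbers
$$a_j+ka_J,\qquad1\le j\le J,\quad0\le k<q.$$
Consecutive gaps are of the form $a_j-a_{j-1}$. Hence the numbers and their gaps are all at least $1/(2\ell)\ge1/(2r)$.

Each number $\omega$ in this list is a sum of at most $q$ elements of $\Omega(\delta)$, where $\delta=10/t$. Since $200q^2\delta\le1/(8r)$ and $\ell\le r$, Lemma B.3(b) gives $\min\{|\omega|,\gamma(\omega)\}\le1/(8r)$. As $\omega\ge1/(2r)$, it follows that $\omega\in\Omega(1/(4r))$.

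Lemma B.5 now yields $qJ\le312\,\mathcal N(r)$. Thus $D\le96000J\lesssim\mathcal N(r)/q\lesssim\sqrt{r/t}\,\mathcal N(r)$. $\square$

### A.3. Proof of Theorem 4.3

(a) We may assume $R:=R(s)<\infty$. By Lemma B.1, $\gamma\ge1/(sR)$ on $\frac{2\pi}s\mathbb Z$. In particular, $\ell\le sR\le2hR$.

Put $t=16000sR$. For an integer $1\le D\le\mathcal N(t)$, Lemma B.6 provides $a_0,\dots,a_J$ with $\gamma(a_j-a_k)\le1/(2sR)$ for $j\ne k$. Since $\gamma$ is $1$-Lipschitz, these points have mutual distances at least $1/(2sR)$ on the circle $\mathbb R/\frac{2\pi}s\mathbb Z$. Hence $J+1\le4\pi R$, and so
$$\mathcal N(16000sR)\le96000\cdot4\pi R\le1.3\cdot10^6R .$$
The integer $n=\lceil1.3\cdot10^6R\rceil$ satisfies $nh\ge t$, and therefore $\mathcal N(nh)\le n$. Thus $n_*(h)\le n\lesssim R$.

(b) We may assume $G:=G(h)<\infty$. Since $hG\ge\ell$ and $\mathcal N(hG)\le n_*(h)\le G$, Theorem 4.2 gives an absolute constant $c\ge1$ with
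$$\mathcal N(t)\le c\,(hG^3/t)^{1/2}\qquad(t\ge hG).\tag{6}$$
Let $\theta\ge1$ and $\delta=1/(4\theta hG)$. By Lemma B.5 and (6),
$$|\Omega(\delta)|\le624\,\delta\,\mathcal N(\theta hG)\lesssim\theta^{-3/2}/h .$$

Let $S$ be the set of $s\in[h,2h]$ such that $2\pi k/s\in\Omega(\delta)$ for some integer $k\ge1$. A union bound and the substitution $\omega=2\pi k/s$ give
$$|S|\le\int_{\Omega(\delta)\cap(0,\infty)}\ \sum_{1\le k\le\omega h/\pi}\frac{2\pi k}{\omega^2}\,d\omega\le\frac{2h^2}\pi|\Omega(\delta)|\lesssim\theta^{-3/2}h .$$
For $s\in[h,2h]\setminus S$, we have $\gamma\ge\delta$ on all of $\frac{2\pi}s\mathbb Z$, because $\gamma$ is even and $\gamma(0)\ge1/(hG)$. Lemma B.1 then gives $R(s)\le2+4\theta G\le6\theta G$.

This proves (b) for $\lambda=6\theta\ge6$, and the case $\lambda<6$ is trivial. Integrating (b) over $\lambda$ bounds the mean of $R$ by a multiple of $G$. Together with (a), this proves (4). $\square$

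### A.4. Proof of Corollary 4.4

Write $G=G(h)$. Upper bounds in terms of $G$ are trivial if $G=\infty$, so (6) is available whenever we need it.

(a) By (6), the integer $\mathcal N(4c^2hG^3)$ is at most $1/2$ and hence vanishes. Taking $h=s$ and using Theorem 4.3(a), we get $\tau\lesssim sR(s)^3$. Conversely, if $\tau<\infty$ and $n=\lfloor\tau/s\rfloor+1$, then $\|K_0^{ns}\|\le1/2$. The Neumann series gives $R(s)\le2n$.

(b) For $n=\lceil cG\kappa^{-1/3}\rceil$, we have $n\kappa h\ge hG$. By (6),
$$\mathcal N(n\kappa h)\le c\big(G^3/(n\kappa)\big)^{1/2}\le n.$$
So $G(\kappa h)\le G/\kappa+n$, which is the upper bound. Monotonicity of $\mathcal N$ gives $n_*(h)\le\lceil\kappa n_*(\kappa h)\rceil$, and hence $G(h)\le2\kappa G(\kappa h)$.

(c) The upper bound follows from (a). For the lower bound, assume that $\bar R=\sup_{[h,2h]}R$ is finite.

If $|\omega|\le\pi/h\le1/(2\ell)$, then $1/\gamma(\omega)\le2\ell\le2h\bar R$. Every other $\omega$ lies in $\frac{2\pi}s\mathbb Z$ for some $s\in[h,2h]$, so Lemma B.1 again gives $1/\gamma(\omega)\le2h\bar R$.

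Thus $\Omega(10/t)$ is empty for $t=360h\bar R\ge360\ell$. Lemma B.4 yields $\tau\le360h\bar R$. Since $\bar R\ge1/2$, the claim follows. $\square$

### A.5. Proof of Theorem 4.6

The inequality $\Lambda_P\le V_P$ is proved as in A.1.

*Upper bound.* Assume $\ell<\infty$. Put $Z_t=\Psi(Y_t)\Psi(Y_{t+s})^\top-C_+$ and $\rho(t)=\mathbb E\langle Z_t,Z_0\rangle_F$, so that $|\rho|\le E_+$. Define
$$g(x)=\mathbb E[Z_0\mid Y_0=x],\qquad\tilde g(y)=\mathbb E[Z_0\mid Y_s=y].$$
Their entries lie in $L_0^2$. By Jensen's inequality, both $\sum\|g_{ij}\|^2$ and $\sum\|\tilde g_{ij}\|^2$ are at most $E_+$.

For $t\ge s$, the Markov property gives $\rho(t)=\sum_{i,j}\langle K^{t-s}g_{ij},\tilde g_{ij}\rangle$. By (5),
$$\Big|\int_0^T\rho(t)\,dt\Big|\le(s+2\ell)E_+\qquad\text{for all }T\ge0.$$

Let $\xi_t$ count the times $t_1,t_2,\dots$ in $[0,t]$. The density of $t_k$ is $s^{-1}\mathbb P(\xi_t=k-1)$. Therefore
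$$m\,\mathbb E\|\widehat C_+-C_+\|_F^2=E_++2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\mathbb E\rho(t_k)=E_++2\int_0^\infty w\rho\,dt,$$
where $w(t)=s^{-1}\mathbb E\big(1-(\xi_t+1)/m\big)_+$.

The function $w$ is smooth, decreases to $0$, and satisfies $w(0)\le1/s$. Integration by parts gives $\int w\rho\le(1+2\ell/s)E_+$, as required. The same argument with $Z_t=\Psi(Y_t)\Psi(Y_t)^\top-C$ treats $\widehat C$.

*Lower bound.* The chain $(Y_{t_k})_k$ has transition operator $P=(I-s\mathcal L)^{-1}$, and $\|f-Pf\|\le s\|\mathcal Lf\|$. So Lemma B.7 applies whenever $10^4n<\ell/s$. For $\psi=\mathbf 1_B$, it gives
$$m\,\mathbb E|\widehat C-C|^2>\tfrac38mp^2\ge\tfrac3{32}np\ge\tfrac3{32}nE_0 .$$
The strict inequality persists for a continuous approximation of $\psi$, as in A.1. Together with $V_P\ge1$, this proves the claim. $\square$

## B. Auxiliary results

Lemmas B.1 and B.4 adapt the Fourier method behind the Gearhart–Prüss theorem (Gearhart, 1978; Prüss, 1984; see also Wei, 2021). Lemmas B.2 and B.3 are approximate versions of classical Perron–Frobenius facts: peripheral eigenfunctions have constant modulus, their eigenvalues are simple, and they can be multiplied (Schaefer, 1974, Chapter V).

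**Lemma B.1.** *With $M=\sup_{k\in\mathbb Z}1/\gamma(2\pi k/s)$, we have $M/s\le R(s)\le2+M/s$.*

*Proof.* The first inequality follows from (5) with $t=s$ and $\omega=2\pi k/s$.

For the second, let $M<\infty$, $f\in D(\mathcal L_0)$ and $g=f-K^sf$. The function $v(t)=K^t(K^sf+\frac tsg)$ satisfies
$$v(0)=v(s),\qquad v'-\mathcal Lv=K^tg/s .$$
Expand this equation in a Fourier series on $[0,s]$. Parseval's identity gives $\frac1s\int_0^s\|v\|^2dt\le(M\|g\|/s)^2$. On the other hand,
$$\|v(t)\|\ge\|K^{s-t}v(t)\|=\|f-g-(1-\tfrac ts)K^sg\|\ge\|f\|-2\|g\|.$$
Thus $\|f\|\le(2+M/s)\|g\|$, and $D(\mathcal L_0)$ is dense in $L_0^2$. $\square$

In Lemmas B.2–B.4 and B.6, we assume $\ell<\infty$. For $f\in L^2(\mu)$, define $d_t(f,\omega)\ge0$ by
$$d_t(f,\omega)^2:=\mathbb E|f(Y_t)-e^{i\omega t}f(Y_0)|^2=2\|f\|^2-2\operatorname{Re}\big(e^{-i\omega t}\langle K^tf,f\rangle\big).\tag{7}$$

**Lemma B.2.** *Let $f\in D(\mathcal L_0)$ satisfy $\|f\|=1$ and $\|(\mathcal L-i\omega)f\|\le\delta$. Then $1-\|f\|_1^2\le4\ell\delta$. Moreover, there is a function $g$ with $|g|=1$ and*
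$$d_t(g,\omega)\le\sqrt{2\delta}\,\big(\sqrt t+4\sqrt\ell\big)\qquad(t\ge0).$$

*Proof.* By (5) and (7), $d_t(f,\omega)^2\le2\delta t$. The function $u=|f|-\|f\|_1$ lies in $L_0^2$, and $d_t(u,0)\le d_t(f,\omega)$ by the reverse triangle inequality.

For $T=4\ell$, (5) gives $\|\frac1T\int_0^TK^tu\,dt\|\le\frac12\|u\|$. Hence, by (7),
$$1-\|f\|_1^2=\|u\|^2\le\frac1T\int_0^Td_t(u,0)^2\,dt\le\delta T=4\ell\delta .$$

Let $g=f/|f|$, with $g=1$ where $f=0$. Then $\|f-g\|^2=2-2\|f\|_1\le8\ell\delta$. The claim follows from $d_t(g,\omega)\le d_t(f,\omega)+2\|f-g\|$. $\square$

**Lemma B.3.**

*(a) For each $\omega$, every two-dimensional subspace of $D(\mathcal L_0)$ contains a unit vector $f$ with $\|(\mathcal L-i\omega)f\|\ge1/(36\ell)$.*

*(b) Let $\omega_1,\dots,\omega_q\in\Omega(\delta)$, with repetitions allowed, and let $50q^2\delta\ell\le1$. Then $\omega=\sum_j\omega_j$ satisfies $\min\{|\omega|,\gamma(\omega)\}\le200q^2\delta$.*

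*Proof.* (a) Let $f_1,f_2$ be an orthonormal basis, and let $(a,b)$ be uniform on the unit sphere of $\mathbb C^2$. Then $|a|^2$ is uniform on $[0,1]$, so $\mathbb E|a|=2/3$. By unitary invariance,
$$\mathbb E\|af_1+bf_2\|_1=\frac23\int\big(|f_1|^2+|f_2|^2\big)^{1/2}d\mu\le\frac{2\sqrt2}3 .$$
Some unit vector $f$ in the subspace therefore has $1-\|f\|_1^2\ge1/9$. Apply Lemma B.2.

(b) Take $g_j$ from Lemma B.2 for $\omega_j$. Set $g=\prod_jg_j$ and $T=1/(50q^2\delta)\ge\ell$. Since all factors have modulus one,
$$d_t(g,\omega)\le\sum_jd_t(g_j,\omega_j)\le5q\sqrt{2\delta T}=1\qquad(0\le t\le T).$$
Let $v=\frac1T\int_0^Te^{-i\omega t}K^tg\,dt$. By (7), $\|v\|\ge\operatorname{Re}\langle v,g\rangle\ge1/2$. Moreover, $v\in D(\mathcal L)$ and
$$\|(\mathcal L-i\omega)v\|=T^{-1}\|e^{-i\omega T}K^Tg-g\|\le2/T .$$
Splitting $v$ into its constant and mean-zero parts shows that the left side is at least $\min\{|\omega|,\gamma(\omega)\}\|v\|$. So the minimum is at most $4/T=200q^2\delta$. $\square$

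The next two lemmas pass from slow modes to slow frequencies and back.

**Lemma B.4.** *If $t\ge360\ell$, then $\mathcal N(t)\le3t\,|\Omega(10/t)|$.*

*Proof.* Let $\delta=10/t\le1/(36\ell)$. For an integer $D\le\mathcal N(t)$, choose orthonormal $e_1,\dots,e_D\in L_0^2$ with $\|K^te_j\|>1/2$. With $w(r)=\sin(\pi r/t)$, define the contractions
$$F_\omega=\frac1t\int_0^tw(r)e^{-i\omega r}K_0^r\,dr .$$
By integration by parts and closedness of $\mathcal L_0$, the operator $F_\omega$ maps into $D(\mathcal L_0)$, and $(\mathcal L-i\omega)F_\omega$ is the same integral with $-w'$ in place of $w$.

Since $\frac12\le\|K^re_j\|\le1$ for $r\le t$, Plancherel's theorem gives
$$\int_{\mathbb R}\|F_\omega e_j\|^2d\omega\ge\frac\pi{4t},\qquad\int_{\mathbb R}\|(\mathcal L-i\omega)F_\omega e_j\|^2d\omega\le\frac{\pi^3}{t^3}.$$

Fix $\omega$, and consider the Hermitian form $v\mapsto\|(\mathcal L-i\omega)v\|^2$ on the span of the vectors $F_\omega e_j$. By Lemma B.3(a), it has at most one eigenvalue below $\delta^2$. It has none if $\omega\notin\Omega(\delta)$. Let $v_\omega$ be a unit eigenvector for this eigenvalue if it exists, and put $v_\omega=0$ otherwise. On that span,
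$$\|v\|^2\le\delta^{-2}\|(\mathcal L-i\omega)v\|^2+|\langle v,v_\omega\rangle|^2 .$$
Sum over $v=F_\omega e_j$. By Bessel's inequality, the last terms add up to at most $\|F_\omega^*v_\omega\|^2\le\mathbf 1_{\Omega(\delta)}(\omega)$. Integrating over $\omega$ yields
$$\frac Dt\Big(\frac\pi4-\frac{\pi^3}{100}\Big)\le|\Omega(\delta)|,$$
and the bracket exceeds $1/3$. $\square$

**Lemma B.5.** *If $\omega_1<\dots<\omega_J$ lie in $\Omega(\delta)$ and have gaps at least $\delta$, then $J\le312\,\mathcal N(1/(4\delta))$. Consequently, $|\Omega(\delta)|\le624\,\delta\,\mathcal N(1/(4\delta))$.*

*Proof.* Choose unit vectors $f_j\in D(\mathcal L_0)$ with $\mathcal Lf_j=i\omega_jf_j+r_j$ and $\|r_j\|<\delta$.

The form $Q(f,g)=-\langle\mathcal Lf,g\rangle-\langle f,\mathcal Lg\rangle$ is positive semidefinite, and $Q(f_j,f_j)\le2\delta$. By Cauchy–Schwarz, $|Q(f_j,f_k)|\le2\delta$. Since
$$Q(f_j,f_k)=-i(\omega_j-\omega_k)\langle f_j,f_k\rangle-\langle r_j,f_k\rangle-\langle f_j,r_k\rangle,$$
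we get $|\langle f_j,f_k\rangle|\le4/|j-k|$ for $j\ne k$. The Hilbert–Schmidt norm of $A=\sum_j\langle\cdot,f_j\rangle f_j$ thus satisfies
$$\|A\|_{HS}^2=\sum_{j,k}|\langle f_j,f_k\rangle|^2\le(1+16\pi^2/3)J\le54J .$$

Let $t=1/(4\delta)$, and let $\Pi$ be the spectral projection of $(K_0^t)^*K_0^t$ for $(\frac14,1]$. Its rank is $\mathcal N(t)$, which we may assume finite. By (5), $\|K^tf_j\|\ge3/4$. Hence $\frac9{16}\le\frac14+\frac34\|\Pi f_j\|^2$, that is, $\|\Pi f_j\|^2\ge\frac5{12}$. It follows that
$$\tfrac5{12}J\le\operatorname{tr}(\Pi A)\le\sqrt{54J\,\mathcal N(t)},$$
which proves the first claim. For the second, the intervals of radius $\delta$ around a maximal $\delta$-separated subset cover $\Omega(\delta)$. $\square$

**Lemma B.6.** *Let $t\ge16000\ell$, and let $1\le D\le\mathcal N(t)$ be an integer. Then there are $J\ge D/96000$ and $0=a_0<a_1<\dots<a_J$ such that $a_1,\dots,a_J\in\Omega(10/t)$ and*
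$$\gamma(a_j-a_k)\le8000/t,\qquad|a_j-a_k|\ge1/(2\ell)\qquad(j\ne k).$$

*Proof.* Put $\delta=10/t$. By Lemma B.4 and symmetry, $\Omega(\delta)\cap(0,\infty)$ has measure at least $D/(6t)$. Choose points in this set successively, at mutual distances greater than $800\delta$. Each choice excludes measure at most $16000/t$, so we can choose $J=\lceil D/96000\rceil$ points.

For distinct $j,k\ge1$, apply Lemma B.3(b) with $q=2$ to $a_j$ and $-a_k$. Since $|a_j-a_k|>800\delta$, we obtain $\gamma(a_j-a_k)\le800\delta=8000/t$. If one index is zero, this bound is immediate. Finally,
$$|a_j-a_k|\ge\gamma(0)-\gamma(a_j-a_k)\ge\frac1\ell-\frac{8000}t\ge\frac1{2\ell}.\qquad\square$$

The last lemma turns an almost invariant function into a rarely visited set. For related characterizations of relaxation times by hitting times, see Hermon (2023).

**Lemma B.7.** *Let $(X_k)$ be a stationary Markov chain with law $\mu$ and transition operator $P$, and let $n\ge1$ be an integer. Suppose that $\|f-Pf\|\le10^{-4}n^{-1}\|f\|$ for some nonzero $f\in L_0^2$. Then there are a Borel set $B$ with $p=\mu(B)>0$ and an integer $m\ge n/(4p)$ such that*
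$$\mathbb P(X_0\in B,\ X_1\in B)>\tfrac34p,\qquad\mathbb P(X_k\notin B\text{ for }0\le k\le m)>\tfrac38 .$$

*Proof.* Passing to the real or imaginary part, we may assume that $f$ is real and $\|f\|=1$. Put $\delta=10^{-4}/n$ and write
$$f(X_k)-f(X_0)=\sum_{j<k}\big[f(X_{j+1})-Pf(X_j)\big]+\sum_{j<k}(Pf-f)(X_j).$$
The first sum is a martingale whose increments have second moment $1-\|Pf\|^2\le2\delta$. Doob's inequality gives
$$\Big(\mathbb E\max_{k\le n}|f(X_k)-f(X_0)|^2\Big)^{1/2}\le2\sqrt{2n\delta}+n\delta\le0.03 .$$

Let $a$ be a median of $f$. Since $\|f-a\|\ge1$, one of the functions $(f-a)_\pm$, call it $u$, satisfies $\|u\|^2\ge1/2$. Also $\mu(u>0)\le1/2$. As $u$ is a $1$-Lipschitz function of $f$,
$$\mathbb E\max_{k\le n}u(X_k)^2\le(\|u\|+0.03)^2<\tfrac54\|u\|^2 .$$
By the layer-cake formula, some level set $B=\{u>y\}$ with $y>0$ satisfies
$$\mathbb P(X_k\in B\text{ for some }0\le k\le n)<\tfrac54p,\qquad p=\mu(B)\in(0,\tfrac12].$$
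Inclusion–exclusion gives $\mathbb P(X_0\in B,X_1\in B)>2p-\frac54p=\frac34p$.

Finally, let $j=\lfloor1/(2p)\rfloor\ge1/(4p)$ and $m=jn$. A union bound over $j$ windows of length $n$ shows that $B$ is visited by time $m$ with probability less than $\frac54pj\le\frac58$. $\square$
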